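# PREDICTION ERROR FROM BRANCHING FUTURES: A PROOF BY LINEARITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Remaining-length predictors for large language models (LLMs) can be trained on several continuations of the same prefix. The main theorem behind BranD (Anonymous, 2026) gives the exact cost of using finitely many: the expected risk of a fixed-feature ridge predictor is its oracle-label risk plus one explicit term per prefix. The existing proof computes the variance of each empirical target and propagates it through the predictor. In this paper, we prove the full theorem without computing a variance or covariance. We add to the risk a dispersion term that vanishes on sampled labels and makes the sum affine in each label. The expectation of this sum is then its value at the mean labels, and that equality is the theorem.

## 1 INTRODUCTION

A partly generated LLM response can end in many ways, so its remaining length is a random variable. Learning its distribution requires sampled continuations, and each continuation costs computation. A learner therefore needs to know how much one more sample at a given prefix will reduce prediction error.

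Exact answers are available for squared losses. Ferro et al. (2008) quantify how ensemble size affects ranked probability scores, and Fontaine et al. (2021) relate sample counts to estimation error in heteroscedastic regression. For length prediction, Anonymous (2026, Theorem 1) shows that $m_{\mathbf v}$ futures at a prefix $\mathbf v$ add exactly $s_{\mathbf v}A_{\mathbf v}/m_{\mathbf v}$ to the risk. Here $s_{\mathbf v}$ measures the influence of the prefix and $A_{\mathbf v}$ the spread of its remaining length. That proof follows the bias–variance route: it centers the targets, computes their second moments, and removes three kinds of cross terms.

We use instead the fact that the cumulative distribution function (CDF) of a *single* future is a binary vector. The proof has three components: (i) *one label per future*, which makes the empirical and oracle predictors two values of one linear map; (ii) *dispersion correction*, which cancels the square of each label without changing the risk on binary labels; and (iii) *linearity of expectation*, which replaces each label by its mean. The correction is a classical device from 0–1 optimization (Hammer & Rubin, 1970; Boros & Hammer, 2002). Our contribution is the observation that, at the mean labels, it equals the theorem's sampling term.

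## 2 PROBLEM FORMULATION

In this section, we recall the setting of Anonymous (2026). We condition throughout on everything that precedes production sampling, including the pilot. Features, weights, and counts are therefore fixed, and $\mathbb E_{\rm prod}$ denotes this conditional expectation.

**Branching Futures.** Each prefix $\mathbf u$ has a feature vector $\mathbf z_{\mathbf u}\in\mathbb R^d$ and a remaining-length distribution on $\{1,\dots,C\}$. We write its CDF as a vector $F_{\mathbf u}\in[0,1]^C$ indexed by $r=0,\dots,C-1$. At each origin $\mathbf v$ in a finite set $\mathcal V$, the learner samples $m_{\mathbf v}\ge1$ remaining lengths, called futures, and forms their empirical CDF $\bar F_{\mathbf v}$.

**Fixed-Feature Prediction.** Given weights $w_{\mathbf v}\ge0$, a penalty $\gamma>0$, and targets $T_{\mathbf v}\in\mathbb R^C$, the learner minimizes

$$
\sum_{\mathbf v\in\mathcal V}w_{\mathbf v}\|\Theta^\top\mathbf z_{\mathbf v}-T_{\mathbf v}\|_2^2+\gamma\|\Theta\|_{\rm F}^2
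\qquad\text{over }\Theta\in\mathbb R^{d\times C}. \tag{1}
$$

Let $\widehat\Theta$ be the minimizer for $T_{\mathbf v}=\bar F_{\mathbf v}$, and $\Theta^\circ$ the minimizer for $T_{\mathbf v}=F_{\mathbf v}$. For a prefix distribution $Q$ with $\mathbb E_{\mathbf u\sim Q}\|\mathbf z_{\mathbf u}\|_2^2<\infty$, the risk is

$$
\mathcal E(\Theta)=\mathbb E_{\mathbf u\sim Q}\|\Theta^\top\mathbf z_{\mathbf u}-F_{\mathbf u}\|_2^2 .
$$

**Sensitivity and Dispersion.** Put $V=\gamma I_d+\sum_{\mathbf v}w_{\mathbf v}\mathbf z_{\mathbf v}\mathbf z_{\mathbf v}^\top$ and $\Sigma=\mathbb E_{\mathbf u\sim Q}[\mathbf z_{\mathbf u}\mathbf z_{\mathbf u}^\top]$. With $R,R'$ drawn independently from $F_{\mathbf v}$, define

$$
s_{\mathbf v}=w_{\mathbf v}^2\,\mathbf z_{\mathbf v}^\top V^{-1}\Sigma V^{-1}\mathbf z_{\mathbf v},
\qquad
A_{\mathbf v}=\tfrac12\,\mathbb E|R-R'|. \tag{2}
$$

**Key Challenge.** The fitted predictor is linear in its labels, but its risk is quadratic. Replacing the labels by their means therefore changes the expected risk, and we must determine by how much.

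## 3 OUR APPROACH

In this section, we construct a function for which this replacement changes nothing (Section 3.1) and state the resulting identity (Section 3.2).

### 3.1 Dispersion-Corrected Risk

Number all futures $R_1,\dots,R_N$. A subscript $j$ on $\mathbf z,w,m,s,A$, or $F$ refers to the origin of future $j$. The label of this future is the binary vector $Y_j=(\mathbb 1\{R_j\le r\})_{r=0}^{C-1}$, whose mean is $F_j$.

For arbitrary labels $\boldsymbol y=(y_1,\dots,y_N)$ with $y_j\in\mathbb R^C$, define

$$
\Theta(\boldsymbol y)=\sum_j\mathbf b_jy_j^\top,
\qquad
\mathbf b_j=\frac{w_j}{m_j}V^{-1}\mathbf z_j. \tag{3}
$$

The *corrected risk* is

$$
G(\boldsymbol y)=\mathcal E(\Theta(\boldsymbol y))+\sum_j\frac{s_j}{m_j^2}D(y_j),
\qquad
D(y)=\sum_{r=0}^{C-1}y(r)\big(1-y(r)\big). \tag{4}
$$

We will evaluate it at the sampled labels $\boldsymbol Y=(Y_j)_j$ and at their means $\boldsymbol F=(F_j)_j$.

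### 3.2 Theoretical Justification

**Theorem 1** (Prediction error; Anonymous, 2026)**.** *If the futures are conditionally independent and those from origin $\mathbf v$ have CDF $F_{\mathbf v}$, then*

$$
\mathbb E_{\rm prod}\,\mathcal E(\widehat\Theta)=\mathcal E(\Theta^\circ)+\sum_{\mathbf v\in\mathcal V}\frac{s_{\mathbf v}A_{\mathbf v}}{m_{\mathbf v}}. \tag{5}
$$

The left side is $\mathbb E_{\rm prod}G(\boldsymbol Y)$ and the right side is $G(\boldsymbol F)$. They agree because $G$ is affine in each label. Appendix B.1 verifies these three statements. The hypotheses are those of the original theorem: the true CDFs need not be linear in the features, $\Sigma$ may be singular, and the counts may depend on the pilot.

## 4 CONCLUSION

The prediction-error identity says that a separately affine function of independent labels has the same value on average as at the average. This view removes the second-moment calculations from its proof. The scope of the theorem is unchanged, so nonlinear refitting and labels shared along a path still require other arguments.

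## A RELATED WORK AND DISCUSSION

**Risk Decompositions.** The bias–variance analysis of ridge regression goes back to Hoerl & Kennard (1970). Fontaine et al. (2021) used the covariance of weighted least squares to allocate samples. Zhang et al. (2022) fitted ridge estimators to one-sample empirical CDFs, the labels we use here, and proved error bounds. In forecast evaluation, Ferro et al. (2008) derived the finite-ensemble penalty for a single distribution. Gruber & Buettner (2024) decomposed kernel scores and expressed the variance term as a difference of kernel entropies, which play a role similar to that of $D$. The closest work is Anonymous (2026), which gives Theorem 1 and the only earlier proof of this exact statement that we know. Like that proof, ours uses the ridge normal equations and the classical CDF formula for Gini's mean difference. Both are derived below.

**Multilinear Extensions.** Hammer & Rubin (1970) added multiples of $x^2-x$ to a quadratic objective to change its curvature while preserving its binary values. The multilinear extension, whose value at a vector of probabilities is an expectation over independent bits, appears in Owen (1972) and is surveyed by Boros & Hammer (2002). Our function $G$ is the multilinear extension of the risk. The bits within one label are dependent, so we use the stronger property that $G$ is affine in each *whole label*.

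## B PROOFS

### B.1 Proof of Theorem 1

*Proof.* The objective in Eq. (1) is strictly convex, and its gradient vanishes when $V\Theta=\sum_{\mathbf v}w_{\mathbf v}\mathbf z_{\mathbf v}T_{\mathbf v}^\top$. Since $\bar F_{\mathbf v}$ is the average of the $m_{\mathbf v}$ labels from $\mathbf v$, this gives $\widehat\Theta=\Theta(\boldsymbol Y)$ and $\Theta^\circ=\Theta(\boldsymbol F)$.

We have $D(Y_j)=0$ because $Y_j$ is binary. For independent $R,R'\sim F_j$, counting the integers in $[R,R')$ and using symmetry gives

$$
D(F_j)=\sum_{r=0}^{C-1}\mathbb P(R\le r<R')=\mathbb E(R'-R)_+=A_j .
$$

Now fix every label except $y_j$. The residual $\Theta(\boldsymbol y)^\top\mathbf z_{\mathbf u}-F_{\mathbf u}$ is $(\mathbf b_j^\top\mathbf z_{\mathbf u})\,y_j$ plus a square-integrable function of $\mathbf u$ that does not involve $y_j$. Hence the risk is an affine function of $y_j$ plus

$$
(\mathbf b_j^\top\Sigma\,\mathbf b_j)\,\|y_j\|_2^2=\frac{s_j}{m_j^2}\|y_j\|_2^2 .
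$$

The quadratic part of $D(y_j)$ is $-\|y_j\|_2^2$, so this term cancels in Eq. (4) and $G$ is affine in $y_j$. By independence, we may average over one label at a time, replacing each by its mean:

$$
\mathbb E_{\rm prod}\,\mathcal E(\widehat\Theta)
=\mathbb E_{\rm prod}\,G(\boldsymbol Y)
=G(\boldsymbol F)
=\mathcal E(\Theta^\circ)+\sum_j\frac{s_jA_j}{m_j^2}.
$$

Origin $\mathbf v$ occurs $m_{\mathbf v}$ times in the last sum, which proves Eq. (5). □

### B.2 Relation to the Bias–Variance Proof

This comparison is not needed for the proof. Both arguments solve the normal equations and identify the constants $s_{\mathbf v}$ and $A_{\mathbf v}$. The proof of Anonymous (2026, Lemma 2 and Appendix B.2) also introduces centered target errors and carries out four calculations with them:

1. It evaluates the variance of each threshold indicator.
2. It removes the cross terms between futures of one origin to obtain the error of an empirical CDF.
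3. It removes the cross term between the oracle residual and the sampling noise.
4. It removes the cross terms between origins from a double sum.

Our proof replaces all four with the deterministic cancellation of $\|y_j\|_2^2$, followed by linearity of expectation. It needs no lemma about empirical CDFs.

The standard argument can also be compressed by treating predictors as vectors in $L^2(Q;\mathbb R^C)$ and indexing by futures, which merges items 2 and 4. That version is short if one quotes its three ingredients: the Hilbert-space bias–variance decomposition, additivity of variance, and the Bernoulli variance formula. Appendix B.1 neither quotes nor separately proves any of them. Both routes are elementary and rest on the same quadratic, so the saving lies in the number of facts to be checked.

No generality is lost by this route. The variance argument needs only pairwise independence, and the same is true here, since each monomial of $G$ has degree at most two and contains at most one coordinate from any label.
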